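# Information systems with prescribed score function distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the first order approach to moral hazard, the cost of inducing an action depends on the information system only through the distribution of the score function at that action. We ask which families of such distributions can occur when the action ranges over a compact convex set in $\mathbb R^n$. Every continuous family of centered distributions, none of them concentrated on a hyperplane, is realized by a system which is continuously differentiable in total variation. Moreover, a continuously differentiable system is a limit, in Le Cam's distance, of realizations of such a family if and only if its own score distributions are smaller in the convex order at every action. This gives a converse, up to approximation, to the theorem of Budde & Gaffke (1999) that Blackwell sufficiency implies the convex order. If the derivative of the system is Hölder continuous with exponent above $1/2$, then the supports of the score distributions must satisfy an integrability condition. The condition can fail at exponent $1/2$. For smooth nondegenerate families with finite supports, it is necessary and sufficient for a local realization with a Lipschitz derivative.

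**Key words:** Blackwell sufficiency, convex integration, convex order of distributions, information systems, moral hazard, score function

## 1. Introduction

We study the following realization problem. Let $A\subset\mathbb R^n$ be compact and convex with nonempty interior, and let a probability distribution $Q_a$ on $\mathbb R^n$ be given for each $a\in A$. The task is to find probability densities $p_a$, $a\in A$, on a common measure space such that

$$\text{the score function } S_a=\frac{\nabla_a p_a}{p_a}\text{ has distribution } Q_a \text{ under } p_a,\quad\text{for every } a\in A. \tag{1.1}$$

The problem comes from agency theory. An agent takes a hidden action $a$, and the principal observes a signal with density $p_a$. A contract grants the agent a utility $f\ge0$ depending on the signal. This costs the principal $\Phi\circ f$, where $\Phi$ is convex, increasing and unbounded. If $V$ is the disutility of effort, the contract induces $a^0$ when

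$$\mathrm E_{a^0}(f)-V(a^0)\ge \mathrm E_a(f)-V(a)\quad\text{for all } a\in A. \tag{1.2}$$

The first order approach retains only the stationarity condition. With a reservation level $\alpha$, it leads to the problem

$$\text{minimize } \mathrm E_{a^0}(\Phi\circ f)\quad\text{s.t.}\quad f\ge0,\quad \mathrm E_{a^0}(f)\ge\alpha,\quad \mathrm E_{a^0}(fS_{a^0})=\nabla V(a^0). \tag{1.3}$$

By Jensen's inequality one may take $f$ to be a function of $S_{a^0}$, so the optimum value depends on the system only through $Q_{a^0}$. Kim (1995) for $n=1$, and Budde & Gaffke (1999) for general $n$, showed that this value decreases when $Q_{a^0}$ increases in the convex order. They also showed that Blackwell sufficiency implies this order (Budde & Gaffke (1999), Theorems 4.1 and 5.1).

These results concern one action at a time, whereas a principal who has to choose among actions faces the whole family $(Q_a)$. All its members come from a single system, and for each signal the score is a gradient. Does this tie the $Q_a$ to each other? And does Blackwell sufficiency leave any trace in the family beyond the convex order at each action?

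Two special realization problems have been solved. Cordero-Erausquin & Klartag (2015) proved that every centered distribution which is not concentrated on a hyperplane is the score distribution of a log-concave location model. This settles (1.1) for constant families. Lê (2007) proved that the second and third moments of $Q_a$ can be prescribed as smooth functions of $a$, the second being positive definite, even within smooth systems with finitely many signals. Problem (1.1) prescribes the entire distribution and lets it vary. As to comparisons, the convex order at one action belongs to the local theory of experiments (cf. Torgersen (1991)). For $n=1$ and monotone likelihood ratios, the convex order at all actions is the order of Lehmann (1988), cf. Jewitt (2007). Comparisons based on (1.2) itself are given by Chen (2025) and Xia (2025).

Section 2 fixes the smoothness classes. In Section 3 we solve (1.1) for every continuous, centered and nondegenerate family, and we determine which continuously differentiable systems are limits of solutions. The result is an analogue of the theorem of Nash (1954) and Kuiper (1955), with the convex order in the role of shortness of a map. The proof uses their device of adding fast oscillations, with a quadratic gain per step as in De Lellis & Székelyhidi (2009). Gradient Young measures (Kinderlehrer & Pedregal (1991)) are related, but they prescribe gradient distributions in a limit and almost everywhere, while (1.1) is exact at every action.

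In Section 4 we show that for $n\ge2$ there are restrictions across actions once the derivative of the system is Hölder continuous with exponent above $1/2$, and that this exponent is sharp. For smooth functions, the restriction is Jacobi's compatibility condition for a pair of first order equations. The exponent $1/2$ was found by Alberti, Massaccesi & Merlo (2025) in a fractional Frobenius theorem, which concerns sets on which a gradient is completely prescribed. Theorem 4.1 treats arbitrary pairs of nonlinear constraints on the score. In Section 5 we show that for smooth nondegenerate families with finite supports there is locally no further restriction.

## 2. Preliminaries: regular information systems

An information system $\mathscr E=(M,\mathscr B,(P_a)_{a\in A})$ will be called *regular* if the following holds. The $P_a$ have densities $p_a$ w.r.t. a sigma-finite measure $\Lambda$, and there are functions $S_a:M\to\mathbb R^n$ such that $\dot p_a=p_aS_a$ depends continuously on $a$ in $L^1(\Lambda)$ and

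$$p_b-p_a=\int_0^1(b-a)\cdot\dot p_{a+t(b-a)}\,dt\quad\text{in } L^1(\Lambda),\quad a,b\in A. \tag{2.1}$$

Then $\nabla_a\mathrm E_a(f)=\mathrm E_a(fS_a)$ for bounded $f$. We say that $\mathscr E$ *realizes* the family of distributions $Q_a=S_a(P_a)$. A regular system is *of class* $\theta\in(0,1]$ if, for some constant $K$,

$$\|\dot p_a-\dot p_b\|_1\le K|a-b|^\theta,\quad a,b\in A. \tag{2.2}$$

A family $(Q_a)$ is *admissible* if every $Q_a$ has mean zero and $a\mapsto Q_a$ is continuous in the Wasserstein distance $W_1$. It is *nondegenerate* if no $Q_a$ is concentrated on a hyperplane.

**Lemma 2.1.** *The family realized by a regular system is admissible.*

*Proof.* Taking $f=1$ shows that the means vanish. Suppose that $p_k\to p$ and $p_kS_k\to pS$ in $L^1$. Along a subsequence the convergence is pointwise a.e. and dominated. Let $g$ be continuous with $|g(s)|\le 1+|s|$. Then $p_k\,g(S_k)\to p\,g(S)$ a.e.; on $\{p=0\}$ this follows from the bound $p_k+|p_kS_k|\to0$. Hence the integrals converge, which is $W_1$-convergence of the score distributions. □

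We write $\tilde Q\le_{\rm cx}Q$ if $\int C\,d\tilde Q\le\int C\,dQ$ for all convex $C:\mathbb R^n\to\mathbb R$. The image of $Q$ under $s\mapsto\gamma s$ is denoted by $Q^\gamma$. The *deficiency* of $\mathscr E$ relative to $\tilde{\mathscr E}$ is

$$d(\mathscr E,\tilde{\mathscr E})=\inf_K\,\sup_{a\in A}\|P_aK-\tilde P_a\|,$$

where $K$ runs through the transition kernels and the norm is total variation. It vanishes if $\mathscr E$ is Blackwell sufficient for $\tilde{\mathscr E}$. *Le Cam's distance* is the larger of $d(\mathscr E,\tilde{\mathscr E})$ and $d(\tilde{\mathscr E},\mathscr E)$.

Two known results will be used. By Strassen (1965), distributions with finite means satisfy $\tilde Q\le_{\rm cx}Q$ if and only if there are random vectors $\tilde S\sim\tilde Q$ and $S\sim Q$ with $\mathrm E(S\mid\tilde S)=\tilde S$. By Blackwell & Dubins (1983), one can assign to each distribution on $\mathbb R^n$ a random vector with that distribution, on one fixed probability space $(\Omega,\rho)$, so that weak convergence of distributions implies almost sure convergence of the vectors.

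Thus an admissible family is the family of distributions of random vectors $T_a$ on $(\Omega,\rho)$, and by Scheffé's lemma $a\mapsto T_a$ is continuous in $L^1(\rho)$. Since $\{T_a:a\in A\}$ is compact in $L^1(\rho)$, for any $\delta>0$ we have

$$\sup_{a\in A}\mathrm E_\rho\big|T_a-\mathrm E_\rho(T_a\mid\mathscr G)\big|\le\delta \tag{2.3}$$

for some finite partition $\mathscr G$ of $\Omega$ and all finite partitions refining it. Null cells will be ignored.

## 3. A realization result

In this section $(Q_a)$ is admissible and nondegenerate, and $T_a$ is as above. A *step function* is a function on $A\times\Omega$ which is continuous in $a$ and constant in $\omega$ on the cells of some finite partition not depending on $a$.

By nondegeneracy and compactness, $\mathrm E_\rho|v\cdot T_a|$ is bounded away from zero for $a\in A$ and $|v|=1$. So for a fine partition $\mathscr G$, the covariance matrix of $\mathrm E_\rho(T_a\mid\mathscr G)$ is invertible for every $a$. Multiplying this conditional expectation by the inverse matrix, we obtain an $\mathbb R^n$-valued step function $\xi$ with

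$$\mathrm E_\rho(e\cdot\xi_a)=0,\qquad \mathrm E_\rho\big((e\cdot\xi_a)T_a\big)=e\qquad\text{for all } e\in\mathbb R^n,\ a\in A. \tag{3.1}$$

We keep $\xi$ fixed. It will serve to correct small errors.

A strictly positive step function $r$ is called a *piece* if $p_r(a)=\mathrm E_\rho(r_a)$ is continuously differentiable and

$$\nabla p_r(a)=\mathrm E_\rho(r_aT_a). \tag{3.2}$$

One may think of a piece as a signal with likelihood $p_r$, whose score $S_r=\nabla p_r/p_r$ is a weighted average of the desired scores. Its *defect* is

$$D_r(a)=\mathrm E_\rho\big(r_a\,|T_a-S_r(a)|\big).$$

A *$\delta$-splitting* of $r$ is a finite list of pieces $r'$ whose arithmetic mean is $r$ and which satisfy $e^{-\delta}\le p_{r'}/p_r\le e^{\delta}$. Averages over such a list are denoted by $\operatorname{av}$. Finitely many lists can always be given the same length by repeating them.

**Lemma 3.1.** *For every piece $r$ and every $\delta>0$ there is a $\delta$-splitting with $\operatorname{av}D_{r'}\le\delta p_r$ on $A$.*

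*Proof.* Choose a partition $\mathscr G=\{\Omega_1,\dots,\Omega_m\}$ on whose cells $r$ and $\xi$ are constant. By (2.3) we may assume that $\bar T_a=\mathrm E_\rho(T_a\mid\mathscr G)$ satisfies

$$\mathrm E_\rho\big(r_a|T_a-\bar T_a|\big)\le\delta p_r(a)/2. \tag{3.3}$$

All pieces in this proof will be constant on the cells of $\mathscr G$. Let $t_i(a)$ be the value of $\bar T_a$ on $\Omega_i$, and let $L>0$ bound all $|t_i(a)-t_l(a)|$. For a piece $r'$ put

$$\kappa_i=\frac{\mathrm E_\rho(r'\mathbb 1_{\Omega_i})}{p_{r'}},\qquad I_{r'}=p_{r'}\Big(1-\sum_i\kappa_i^2\Big).$$

Since $S_{r'}=\sum_i\kappa_it_i$, we have

$$D_{r'}\le \mathrm E_\rho\big(r'|T-\bar T|\big)+L\,I_{r'}. \tag{3.4}$$

The first term is linear in $r'$, so its average is controlled by (3.3). It remains to make the average of $I_{r'}$ small.

*Step 1.* We show that every piece $r'$ has, for each $\eta>0$, an $\eta$-splitting into pieces $r''$ with

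$$\operatorname{av}I_{r''}\le I_{r'}-c\,\frac{I_{r'}^2}{p_{r'}}+\eta\,p_{r'},\qquad c=2^{-n-3}m^{-2}. \tag{3.5}$$

Write $p=p_{r'}$, fix $i$, and put $v=\kappa_i(t_i-S_{r'})$. Take a finite smooth partition of unity $(\varphi_j)$ on $A$, with supports of diameter at most $h$, such that at most $2^n$ members are nonzero at any point. Choose $a_j\in A$ in the support of $\varphi_j$. Let the phases $y_j$ run independently through $\{0,\pi/2,\pi,3\pi/2\}$, and define

$$u(a)=\frac1{2\lambda}\sum_j\varphi_j(a)\sin\big(\lambda v(a_j)\cdot a+y_j\big),$$

$$g(a)=\frac12\sum_j\varphi_j(a)\cos\big(\lambda v(a_j)\cdot a+y_j\big),\qquad e=\nabla u-gv.$$

Choosing first $h$ small and then $\lambda$ large makes $u$ and $e$ uniformly as small as we wish. At each $a$ the functions $u,g,e$ have average zero over the phases, and

$$|g|\le\tfrac12,\qquad \operatorname{av}g^2=\tfrac18\sum_j\varphi_j^2\ge2^{-n-3}.$$

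Now let

$$r''=r'\big(1+u+g\,(\mathbb 1_{\Omega_i}-\kappa_i)\big)+p\;e\cdot\xi .$$

These functions have average $r'$, and they are positive when $u$ and $e$ are small. By (3.1),

$$\mathrm E_\rho(r'')=p(1+u),\qquad \mathrm E_\rho(r''T)=(1+u)\nabla p+pgv+pe=\nabla\big(p(1+u)\big).$$

So they are pieces. Up to uniformly small errors, their weights are $\kappa_l+g\kappa_l(\delta_{il}-\kappa_i)$. Squaring and averaging gives

$$\operatorname{av}I_{r''}\le I_{r'}-2^{-n-3}\,p\,\kappa_i^2(1-\kappa_i)^2+\eta p .$$

Average this over $i$ as well. Since $\sum_i\kappa_i(1-\kappa_i)=I_{r'}/p$, the Cauchy–Schwarz inequality yields (3.5).

*Step 2.* Starting from $r$, apply Step 1 repeatedly to all pieces obtained so far. Let $J_k(a)$ be the average of $I_{r'}(a)/p_r(a)$ after $k$ rounds. Then $J_0\le1$, and (3.5) together with the Cauchy–Schwarz inequality gives

$$J_{k+1}\le J_k-cJ_k^2+\eta .$$

Put $\tau=\delta/(4L)$, take an integer $N\ge2/(c\tau^2)$, and let $\eta=\min\{c\tau^2/2,\ \tau,\ \delta/N\}$. Whenever $J_k(a)\ge\tau$, it falls by at least $c\tau^2/2$ in the next round. Once it is at most $2\tau$, it stays so. Hence $J_N\le2\tau$ on $A$. After $N$ rounds we have a $\delta$-splitting, and (3.3) and (3.4) give the assertion. □

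**Theorem 3.2.** *Let $(Q_a)$ be admissible and nondegenerate. Let $\tilde{\mathscr E}$ be a regular system with a finite signal set $\tilde M$ and positive probabilities $\tilde p_a(x)$, whose score distributions satisfy $\tilde Q_a\le_{\rm cx}Q_a^\gamma$ for some $\gamma\in(0,1)$ and all $a\in A$. Then for every $\varepsilon>0$ there are a probability space $(Z,\nu)$ and a regular system on $\tilde M\times Z$ which realizes $(Q_a)$, and whose densities satisfy*

$$\int p_a(x,z)\,d\nu(z)=\tilde p_a(x),\qquad e^{-\varepsilon}\le\frac{p_a(x,z)}{\tilde p_a(x)}\le e^{\varepsilon}. \tag{3.6}$$

*This system is Blackwell sufficient for $\tilde{\mathscr E}$. In particular, taking for $\tilde M$ a single point, every admissible nondegenerate family is realized by a regular system.*

*Proof.* We first construct pieces $r^x$, $x\in\tilde M$, such that for all $b\in A$,

$$\sum_xr^x_b=1,\qquad \mathrm E_\rho(r^x_b)=\tilde p_b(x),\qquad \mathrm E_\rho(r^x_bT_b)=\nabla\tilde p_b(x). \tag{3.7}$$

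Fix $a$. By Strassen's theorem, the signal $x$ can be coupled with $T_a$ so that its score is the conditional mean of $\gamma T_a$. The conditional probabilities of the signals given $T_a$ are functions $f^x\ge0$ on $\Omega$ with

$$\sum_xf^x=1,\qquad \mathrm E_\rho(f^x)=\tilde p_a(x),\qquad \gamma\,\mathrm E_\rho(f^xT_a)=\nabla\tilde p_a(x).$$

Put $h^x=\gamma\,\mathrm E_\rho(f^x\mid\mathscr G)+(1-\gamma)\tilde p_a(x)$ and

$$r^x_b=h^x+\big(\tilde p_b(x)-\tilde p_a(x)\big)+\big(\nabla\tilde p_b(x)-\mathrm E_\rho(h^xT_b)\big)\cdot\xi_b .$$

Then (3.7) holds by (3.1). If $\mathscr G$ is fine and $b$ is near $a$, the last two terms are small by (2.3), so $r^x_b>0$. For each $b$, conditions (3.7) are affine in $(r^x_b)_x$. Hence a continuous partition of unity on $A$ combines finitely many such local solutions into the required pieces.

Let $\delta_k=\varepsilon2^{-k}$. In round $k=1,2,\dots$ apply Lemma 3.1 with $\delta_k$ to each piece of the preceding round, using lists of a common length $N_k$. Let $\nu$ be the product of the uniform distributions on $Z=\prod_k\{1,\dots,N_k\}$, and let $\Lambda$ be counting measure times $\nu$. Each $(x,z)$ determines a sequence of pieces $r^k$. Write $p^k$, $S^k$ and $\dot p^k=p^kS^k$ for the associated functions of $(a,x,z)$.

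For fixed $a$, the function $r^k_a$ is a probability density w.r.t. $\Lambda\otimes\rho$, with marginals $p^k_a\Lambda$ and $\rho$. Under this density the mean of $|T_a-S^k_a|$ is at most $\delta_k$. Therefore

$$W_1\big(S^k_a(p^k_a\Lambda),\,Q_a\big)\le\delta_k. \tag{3.8}$$

By (3.2) we have $\|\dot p^k_a\|_1\le\mathrm E_\rho|T_a|$ and

$$\dot p^{k+1}_a-\dot p^k_a=\mathrm E_\rho\big(r^{k+1}_a(T_a-S^k_a)\big)+(p^{k+1}_a-p^k_a)S^k_a .$$

Since $r^{k+1}$ averages to $r^k$, it follows that

$$\|\dot p^{k+1}_a-\dot p^k_a\|_1\le\delta_k+(e^{\delta_{k+1}}-1)\,\mathrm E_\rho|T_a| .$$

So $\dot p^k_a$ converges in $L^1(\Lambda)$, uniformly in $a$. The densities $p^k_a$ converge uniformly to positive densities $p_a$ satisfying (3.6). Continuity and (2.1) pass to the limit, so the limit system is regular. By (3.8) and the proof of Lemma 2.1, it realizes $(Q_a)$. Discarding $z$ yields $\tilde{\mathscr E}$. □

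If approximate sufficiency is allowed, neither the finite signal set nor the factor $\gamma$ is needed, and one obtains an equivalence.

**Theorem 3.3.** *Let $(Q_a)$ be admissible and nondegenerate, and let $\tilde{\mathscr E}$ be any regular system, with score distributions $\tilde Q_a$. The following are equivalent.*

(i) *$\tilde Q_a\le_{\rm cx}Q_a$ for all $a\in A$.*

(ii) *$\tilde{\mathscr E}$ is a limit, in Le Cam's distance, of regular systems realizing $(Q_a)$.*

(iii) *There are regular systems $\mathscr E_k$ realizing $(Q_a)$ with $d(\mathscr E_k,\tilde{\mathscr E})\to0$.*

*Proof.* Assume (i), and let $\varepsilon>0$. We may take the dominating measure $\tilde\Lambda$ of $\tilde{\mathscr E}$ to be a probability measure. As in (2.3), there is a partition $B_1,\dots,B_N$ of $\tilde M$ such that every $\tilde p_a$ is within $\varepsilon$ in $L^1$ of its conditional expectation. The finite system $q_a(i)=\tilde P_a(B_i)$ is then within distance $\varepsilon$ of $\tilde{\mathscr E}$, as one sees by drawing a signal from $\tilde\Lambda(\,\cdot\mid B_i)$.

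For small $\eta>0$, the system $q'_a(i)=(q_a(i)+\eta)/(1+N\eta)$ is within distance $\varepsilon$ of $q$. Put $\gamma=1/(1+\eta)$ and, for fixed $a$,

$$f_i=\frac{(1+\eta)\mathbb 1_{B_i}+\eta\,(1-q_a(i))}{1+N\eta}.$$

These functions are nonnegative and sum to one. Under $\tilde P_a$ they satisfy $\mathrm E(f_i)=q'_a(i)$ and $\gamma\,\mathrm E(f_i\tilde S_a)=\nabla q'_a(i)$. By Jensen's inequality, the score distribution of $q'$ lies below $\tilde Q_a^\gamma$, hence below $Q_a^\gamma$. Theorem 3.2 gives a realization of $(Q_a)$ which by (3.6) is within distance $e^\varepsilon-1$ of $q'$. This proves (ii).

Trivially (ii) implies (iii). Assume (iii). Let $C(s)=\max_{i\le N}(\alpha_i+\beta_i\cdot s)$, and let $a^0$ be an interior point. Partition $\tilde M$ into sets $B_i$ on which the $i$-th term attains $C(\tilde S_{a^0})$. For any kernel $K$ from $\mathscr E_k$ to $\tilde M$, the functions $f_i=K(\cdot,B_i)$ satisfy

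$$\sum_i\big(\alpha_i\mathrm E_a(f_i)+\beta_i\cdot\nabla_a\mathrm E_a(f_i)\big)=\mathrm E_a\Big(\sum_if_i\,(\alpha_i+\beta_i\cdot S_a)\Big)\le\int C\,dQ_a .$$

The kernels can be chosen so that $\mathrm E_a(f_i)\to\tilde P_a(B_i)$ uniformly. Integrate against a nonnegative test function, integrate by parts, and pass to the limit. This gives

$$\sum_i\big(\alpha_i\tilde P_a(B_i)+\beta_i\cdot\nabla_a\tilde P_a(B_i)\big)\le\int C\,dQ_a$$

in the weak sense, and hence pointwise, both sides being continuous. At $a^0$ the left hand side equals $\int C\,d\tilde Q_{a^0}$. Lemma 2.1 extends the resulting inequality to boundary points, and monotone convergence extends it to all convex $C$. □

**Corollary 3.4.** *Let a regular system with nondegenerate score distributions be given, let $V(a^0)>V(a^1)$ for some $a^1\in A$, and let $R>0$. There is a regular system for which problem* (1.3) *has the same value as for the given one, at every action and for every agent, while each integrable contract satisfying* (1.2) *at $a^0$, for the given $V$ and $\Phi$, costs at least $R$.*

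*Proof.* Realize the same family by Theorem 3.2 with $\tilde M$ a single point. For $f\ge0$, (3.6) gives $\mathrm E_{a^1}(f)\ge e^{-2\varepsilon}\mathrm E_{a^0}(f)$. So (1.2) forces $\mathrm E_{a^0}(f)\ge(V(a^0)-V(a^1))/(2\varepsilon)$. Apply Jensen's inequality and take $\varepsilon$ small. □

*Remark.* Nondegeneracy cannot be omitted from Theorem 3.2. Let $A=[0,1]^2$, and let $Q_a$ be uniform on the two points $\pm(1+a_2,0)$. In a realization the second component of $\dot p_a$ would vanish. Then $p_a$, and with it $Q_a$, would not depend on $a_2$.

## 4. An integrability condition for smoother systems

Class 1 has a direct meaning in the agency model. A regular system is of class 1 if and only if, for some $K$, the agent's objective $\mathrm E_a(f)-K|a|^2/2$ is concave for all contracts $f$ with values in $[0,1]$. Indeed, (2.2) with $\theta=1$ gives concavity. Conversely, concavity for $f$ and $1-f$ makes $\nabla_a\mathrm E_a(f)$ Lipschitz with constant $K$, and the supremum over $f$ gives (2.2). So these are the systems for which a sufficiently convex quadratic disutility justifies the first order approach by concavity, for all such contracts.

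Much less smoothness already restricts the family $(Q_a)$. Put

$$\Sigma=\{(a,s):a\in A,\ s\in\operatorname{supp}Q_a\}.$$

**Theorem 4.1.** *Let $(Q_a)$ be realized by a system of class $\theta>1/2$. Let $(a^0,s^0)\in\Sigma$ with $a^0$ in the interior of $A$. If $F_1,F_2$ are $C^2$ functions on a neighbourhood of $(a^0,s^0)$ which vanish on its intersection with $\Sigma$, then their Poisson bracket vanishes at that point,*

$$\nabla_aF_1\cdot\nabla_sF_2-\nabla_aF_2\cdot\nabla_sF_1=0\quad\text{at }(a^0,s^0). \tag{4.1}$$

*Proof.* Let $a^0=0$. After multiplication by a cutoff function and a constant, the $F_i$ have compact support, vanish on all of $\Sigma$, and satisfy $|\nabla_sF_i|\le1$. By continuity it suffices to prove (4.1) at $(0,S_0(x))$ for $P_0$-almost all $x$.

Choose a jointly measurable version of $g(a,x)=(p_a(x),\dot p_a(x))$. The map $a\mapsto g(a,\cdot)$ is $\theta$-Hölder continuous into $L^1(\Lambda)$. By (2.1) and Fubini's theorem, almost every $x$ has the following two properties. The function $a\mapsto p_a(x)$ belongs to $W^{1,1}$ on the interior of $A$, with gradient $\dot p_a(x)$. Furthermore,

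$$F_1(a,S_a(x))=F_2(a,S_a(x))=0\quad\text{for almost all } a \text{ with } p_a(x)>0. \tag{4.2}$$

*Step 1: oscillation along segments.* Let $B_r$ be the ball of radius $r$ about $0$, where $r=2^{-j}$ is so small that $B_{4r}\subset A$. Put $g_0(a,x)=g(0,x)$. For $k\ge1$ let $g_k$ be the mollification of $g$ in the variable $a$ at radius $r2^{-k}$. Define $\Delta_k=g_{k+1}-g_k$ and

$$m_k(x)=r^{-n}\int_{B_{3r}}\big(|\Delta_k|+r2^{-k}|\nabla_a\Delta_k|\big)\,da,\qquad N_r(x)=\sum_{k\ge0}2^{k/2}m_k(x).$$

The Hölder condition gives $\int m_k\,d\Lambda\le c\,(r2^{-k})^\theta$. For the gradient term one uses that the gradient of the mollifier has integral zero. Since $\theta>1/2$, we get $\int N_r\,d\Lambda\le c'r^\theta$, and $\sum_jr^{-1/2}N_r$ is integrable. Thus, for almost every $x$,

$$N_r(x)=o(r^{1/2})\quad\text{as } r=2^{-j}\to0. \tag{4.3}$$

A smooth function $\phi$ on $[0,1]$ satisfies $\|\phi\|_2^2\le\|\phi\|_1(\|\phi\|_1+\|\phi'\|_1)$, and hence

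$$\|\phi\|_2\le2^{k/2}\big(\|\phi\|_1+2^{-k}\|\phi'\|_1\big).$$

Apply this to $\phi(t)=\Delta_k(b+trv,x)$, integrate over $b$, and sum over $k$. For almost every $x$ we obtain, simultaneously for all $|v|\le1$,

$$r^{-n}\int_{B_{2r}}\Big(\int_0^1|g(b+trv,x)-g(0,x)|^2\,dt\Big)^{1/2}db\le N_r(x). \tag{4.4}$$

*Step 2: a closed path.* Fix $x$ with all these properties, with $p_0(x)>0$, and with $s=S_0(x)\in\operatorname{supp}Q_0$. We drop $x$ from the notation. Put $v_i=\nabla_sF_i(0,s)$, and consider the closed polygon with vertices

$$b,\quad b+rv_1,\quad b+rv_1+rv_2,\quad b+rv_2 .$$

For almost every $b\in B_r$, the function $p$ has an absolutely continuous version on this polygon, with derivative given by $\dot p$, and (4.2) holds almost everywhere on it. By (4.3) and (4.4), we can choose such a $b$ for which the mean of $|g-g(0)|^2$ over each side is $o(r)$.

The mean of $p$ over each side then tends to $p_0$, and its oscillation is $O(r)$. So $p\ge p_0/2$ on the polygon for small $r$. Consequently $\log p$ is absolutely continuous there, and the mean of $|S_a-s|^2$ over each side is $o(r)$. By (4.2) and Taylor's formula, almost everywhere on the polygon,

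$$v_i\cdot(S_a-s)=-\nabla_aF_i(0,s)\cdot a+O\big(r^2+|S_a-s|^2\big).$$

The total increment of $\log p$ around the polygon is zero. Dividing it by $r$, we find

$$\begin{aligned}0&=\int_0^1v_1\cdot\big(S_{b+trv_1}-S_{b+rv_2+trv_1}\big)\,dt+\int_0^1v_2\cdot\big(S_{b+rv_1+trv_2}-S_{b+trv_2}\big)\,dt\\&=r\,\nabla_aF_1(0,s)\cdot v_2-r\,\nabla_aF_2(0,s)\cdot v_1+o(r).\end{aligned}$$

Letting $r\to0$ proves (4.1). □

**Corollary 4.2.** *Let the system be of class $\theta>1/2$, and let $a^0$ be an interior point. If near $(a^0,\sigma(a^0))$ the set $\Sigma$ is the graph of a $C^2$ map $\sigma$, then $\sigma$ is a gradient field near $a^0$.*

*Proof.* Apply Theorem 4.1 to $s_i-\sigma_i(a)$ and $s_j-\sigma_j(a)$ at all nearby points. This gives $\partial_j\sigma_i=\partial_i\sigma_j$. □

We next show that the exponent is sharp. The construction adapts the functions with prescribed gradient on a Cantor set of Alberti (1991), Balogh (2003), and Alberti, Massaccesi & Merlo (2025).

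**Theorem 4.3.** *For $n=2$ there are a system of class $1/2$ on a square $A$ and a $C^\infty$ map $\sigma$ with $\partial_1\sigma_2-\partial_2\sigma_1=1$, such that for every $a$ the only point $s\in\operatorname{supp}Q_a$ with $|s-\sigma(a)|<1$ is $\sigma(a)$, which has positive mass. Hence Theorem* 4.1 *and Corollary* 4.2 *fail for $\theta=1/2$.*

*Proof.* Start with $[0,1]$. At step $j\ge1$ remove an open gap of length $4^{-j}$ from the middle of each of the $2^{j-1}$ remaining intervals. The resulting Cantor set $\Gamma$ has positive measure in each of these intervals.

For $k\ge0$, let $h_k(t)$ be $t$ minus the midpoint on each interval remaining after step $k$, and interpolate linearly across the gaps. Then $|h_k|\le2^{-k}$, and $|h_k'|\le2^{-k}4^j$ on a gap of step $j\le k$. Hence

$$\|h_k'\|_1\le2,\qquad \operatorname{Var}(h_k')=O(4^k),\qquad \sum_k2^{-k}|h_k'|\le4\ \text{ a.e.}, \tag{4.5}$$

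where $\operatorname{Var}$ denotes total variation. On $[0,1]^2$ define

$$\ell(y)=\sum_{k\ge1}(h_{k-1}-h_k)(y_1)\,h_k(y_2)+L\big(\operatorname{dist}(y_1,\Gamma)+\operatorname{dist}(y_2,\Gamma)\big).$$

By (4.5) the series is Lipschitz and may be differentiated termwise. We have $h_k'=1$ a.e. on $\Gamma$, and $h_0(t)=t-\frac12$. So

$$D(y)=\nabla\ell(y)-(0,\,y_1-\tfrac12)$$

vanishes a.e. on $\Gamma\times\Gamma$. For $L$ large, $|D|\ge1$ a.e. elsewhere.

By (4.5), the gradient of the $k$-th term of the series has $L^1$-norm $O(2^{-k})$ and total variation $O(2^k)$. The same bounds hold for the part of the derivative of $\operatorname{dist}(\cdot,\Gamma)$ carried by the gaps of step $k$. A translation of length $h$ therefore changes $\nabla\ell$, in $L^1$ of the common domain, by at most

$$c\sum_k\min\{2^{-k},\,2^kh\}=O(h^{1/2}). \tag{4.6}$$

Let $A=[-\frac18,\frac18]^2$, and let $\varphi\ge0$ be a smooth function which is positive exactly on $M=(\frac18,\frac78)^2$. Define Lebesgue densities on $M$ by

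$$p_a(z)=\frac{\varphi(z)}{N(a)}\exp\big(\ell(a+z)-(z_1-\tfrac12)a_2\big).$$

The substitution $y=a+z$ shows that the normalizing constant $N$ is $C^\infty$. By (4.6) the system is of class $1/2$. Its score is

$$S_a(z)=D(a+z)+\sigma(a),\qquad \sigma(a)=(0,a_1)-\nabla\log N(a).$$

Since $a+M$ contains $(\frac14,\frac34)^2$, it meets $\Gamma\times\Gamma$ in a set of positive measure. The assertions follow. □

## 5. Families with finite supports

For finitely supported score distributions, the condition of Corollary 4.2 is locally the only obstruction.

**Theorem 5.1.** *Near $a^0$, let $Q_a$ put masses $w_1(a),\dots,w_m(a)>0$ on distinct points $s_1(a),\dots,s_m(a)$, where the $w_i$ and $s_i$ are $C^\infty$. Let each $Q_a$ have mean zero and not be concentrated on a hyperplane. The following are equivalent.*

(i) *On some ball about $a^0$, the family is realized by a system of some class $\theta>1/2$.*

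(ii) *Each $s_i$ is a gradient field near $a^0$.*

(iii) *On some ball about $a^0$, the family is realized by a system of class $1$.*

*Proof.* By Corollary 4.2, only the implication from (ii) to (iii) needs proof. Write $s_i=\nabla\ell_i$ with $\ell_i(a^0)=0$. Put $\ell=(\ell_1,\dots,\ell_m)$, $w=(w_1,\dots,w_m)$, $w^0=w(a^0)$, and $\mathbf 1=(1,\dots,1)$. We will construct a random log-likelihood which is piecewise of the form $\ell_i+\text{const}$.

*Step 1: a smooth function with the prescribed weights.* The vector $\mathbf 1$ and the $n$ partial derivatives of $\ell$ at $a^0$ are linearly independent, because the $s_i(a^0)$ do not lie on a hyperplane. Let $W$ be a complement of their span. By the inverse function theorem, each $y$ in a tube around the line $\mathbb R\mathbf 1$ has a unique representation

$$y=\ell(a)+u+\tau\mathbf 1,$$

with $a$ near $a^0$, small $u\in W$, and $\tau\in\mathbb R$. Put $H_0(y)=\tau+w(a)\cdot u$. From $\sum w_i=1$ and $\sum w_is_i=0$ we get $H_0(\ell(a))=0$ and $\nabla H_0(\ell(a))=w(a)$.

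The difference $H_0(y)-w^0\cdot y$ is a function on a neighbourhood of zero in $\mathbb R^m/\mathbb R\mathbf 1$, and it vanishes at zero together with its gradient. Multiply it by a cutoff function at a small scale, and add $w^0\cdot y$ again. This gives a smooth function $H$ on $\mathbb R^m$ with $\partial_iH\ge w^0_i/2$, such that $H(y)-w^0\cdot y$ and all its derivatives are bounded. For $F=e^H$ and $a$ near $a^0$,

$$F(y+\tau\mathbf 1)=e^\tau F(y),\qquad F(\ell(a))=1,\qquad \nabla F(\ell(a))=w(a). \tag{5.1}$$

Each derivative of $F$ is bounded by a multiple of $F$. So for large $\lambda$ the function

$$G=\prod_{i=1}^m\big(1+\lambda^{-1}\partial_i\big)F$$

is increasing in each coordinate and lies between $F/2$ and $2F$. It also satisfies $G(y+\tau\mathbf 1)=e^\tau G(y)$.

*Step 2: random rounding.* The signal will be an $m$-tuple $(\Pi_1,\dots,\Pi_m)$ of locally finite subsets of $\mathbb R$. Let $\Lambda$ be the distribution of $m$ independent Poisson processes of rate $\lambda$. Let $\lfloor y\rfloor$ be obtained by rounding each $y_i$ down to the nearest point of $\Pi_i$. The rounding errors are independent and exponentially distributed. Integration by parts in each coordinate gives

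$$\mathrm E_\Lambda\,G(\lfloor y\rfloor)=F(y). \tag{5.2}$$

The function $\tau\mapsto G(\lfloor y-\tau\mathbf 1\rfloor)$ is a decreasing, left continuous step function. It is at most $e^{-\tau}G(y)$, and it tends to infinity as $\tau\to-\infty$. We may thus define

$$\hat H(y)=\max\{\tau:G(\lfloor y-\tau\mathbf 1\rfloor)\ge1\}\le\log G(y).$$

The maximum is attained at a jump, so $\hat H(y)=y_i-x$ for some $i$ and some $x\in\Pi_i$. For fixed $y$ the index $i=i(y)$ is almost surely unique. The function $\hat H$ is increasing and satisfies $\hat H(y+\tau\mathbf 1)=\hat H(y)+\tau$, hence it is $1$-Lipschitz in the maximum norm. By stationarity of the Poisson processes and (5.2),

$$\mathrm E_\Lambda\,e^{\hat H(y)}=\int_{\mathbb R}e^\tau\,\Lambda\big(G(\lfloor y\rfloor)\ge e^\tau\big)\,d\tau=F(y). \tag{5.3}$$

*Step 3: smoothness.* Fix $y$ and $h\in(0,1]$. Let $B$ be the event that some number $y_j-x'$, with $j\ne i(y)$ and $x'\in\Pi_j$, lies within $2h$ of $\hat H(y)$. Outside $B$, the Lipschitz property shows that only the index $i=i(y)$ can represent $\hat H(y')$ on the cube $|y'-y|_\infty\le h$. On this cube $y_i'-\hat H(y')$ is then continuous with values in $\Pi_i$, hence constant.

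To estimate the contribution of $B$, sum over $i\ne j$ and over the points $x\in\Pi_i$ with $y_i-x\le\log G(y)$. By independence of $\Pi_i$ and $\Pi_j$,

$$\mathrm E_\Lambda\big(e^{\hat H(y)}\mathbb 1_B\big)\le m^2\cdot4\lambda h\int_{-\infty}^{\log G(y)}\lambda e^\tau\,d\tau=4m^2\lambda^2\,G(y)\,h. \tag{5.4}$$

At each fixed $y$, the function $e^{\hat H}$ is almost surely differentiable. Its gradient $Y(y)$ is $e^{\hat H(y)}$ times the $i(y)$-th unit vector. Considering $B$ and its complement separately, we get from (5.3) and (5.4), for $|y'-y|_\infty\le h$,

$$\mathrm E_\Lambda|Y(y')-Y(y)|\le(e^h-1)F(y)+4(1+e)\,m^2\lambda^2\,G(y)\,h .$$

So $Y$ is locally Lipschitz as a map into $L^1(\Lambda)$. Dominated convergence in (5.3) gives $\mathrm E_\Lambda Y=\nabla F$.

Finally put $p_a=e^{\hat H(\ell(a))}$. By (5.1) and (5.3) these are probability densities. They are Lipschitz in $a$ for each signal, so Fubini's theorem gives (2.1) with

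$$\dot p_a=\sum_iY_i(\ell(a))\,s_i(a)=p_a\,s_{i(\ell(a))}(a).$$

The system is therefore of class $1$. Under $P_a$, its score equals $s_i(a)$ with probability $\mathrm E_\Lambda Y_i(\ell(a))=w_i(a)$. □

*Remark.* Let $n=2$, and let $Q_a$ be uniform on the three unit vectors at angles $a_1+2\pi i/3$, $i=1,2,3$. This family has constant covariance matrix, and all its moments are analytic in $a$. By Theorem 3.2 it is realized by a regular system. But the $i$-th support point has curl $\cos(a_1+2\pi i/3)$, so on no ball is it realized by a system of class $\theta>1/2$.

## 6. Conclusions

Within continuously differentiable systems, nondegenerate score distributions at different actions are tied together by continuity alone. The convex order at every action describes exactly which regular systems can be approximated by realizations of a given nondegenerate family. In particular, the same first order costs can arise from a system which is almost uninformative, so even the complete collection of these costs gives no upper bound on the cost under the full incentive constraint.

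With several tasks, smoothness brings in restrictions. If the derivative is Hölder continuous with exponent above $1/2$, the supports of the score distributions satisfy (4.1). This applies in particular whenever a quadratic disutility makes the agent's problem concave for all contracts with utilities in $[0,1]$. For smooth nondegenerate families with finite supports, the local answer is complete: the support points must be gradient fields, while the probabilities are restricted only by the zero mean condition.

We have not determined whether Theorem 5.1 holds on all of $A$, or whether (4.1) is sufficient for smooth families with infinite supports. The example in Theorem 4.3 is not shown to have finite supports, so the best exponent for the family in the last remark also remains open.
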